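\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\e}{\epsilon}
\newcommand{\lbd}{\lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Scheduling Policies for Minimizing Any Non-Decreasing Cost of Age of Information up to a Constant Age Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We design scheduling policies with guarantees for every non-decreasing cost function of age of information (AoI). We consider a base station with one-packet buffers and independent Bernoulli arrivals, which serves one of $N$ users per slot over independent memoryless erasure channels with acknowledgements. Since the optimal cost is NP-hard to approximate within any factor, we measure the loss by a dilation of the age. We first construct a policy whose cost, after all ages are divided by an absolute constant, is at most the optimal cost. The constant does not depend on $N$, the arrival and error probabilities, or the cost functions. We then replace this constant by $2+\eta$, for any $\eta>0$, at the price of an additive term equal to $K(\eta)$ times the user's mean age on a private channel. Both guarantees hold even against Whittle's relaxation, and we prove that against this benchmark the factor $2$ cannot be lowered. In contrast, the Whittle index policy needs a dilation that is linear in $N$ in the worst case.
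\end{abstract}

\IEEEpeerreviewmaketitle

\section{Introduction}\label{sec:introduction}

Real-time applications such as vehicle coordination and industrial control need information that is fresh with very high probability. Freshness is commonly measured by the Age of Information (AoI), i.e., the age of the newest packet that the receiver holds \cite{Kaul2011}. In these applications, a rare period of stale information can matter more than the average. The natural objective is therefore a non-decreasing function of the AoI, such as the indicator of a missed deadline or an exponentially growing estimation error.

For the weighted average AoI, simple scheduling policies have constant-factor guarantees. A randomized policy is within a factor of $2$ of the optimum when fresh packets are always available \cite{Kadota2018}, and within a factor of $4$ under Bernoulli arrivals \cite{Kadota2019}. For general cost functions, \cite{tripathi2019} showed that stationary randomized policies can have infinite cost. It derived the Whittle index for always available packets, proved that the index policy is optimal for two users with reliable channels, and asked for a constant-factor guarantee. In \cite{Tang2021}, an index policy was proposed for general costs with stochastic arrivals, buffers, and unreliable channels, and its performance was evaluated by simulation with deadline violation costs. Indexability without buffers was established in \cite{NinoMora2026}. These studies of general costs give no performance guarantee for an arbitrary number of users.

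Other studies address the tail of the AoI. The best decay exponent of the maximum age was found in \cite{Srivastava2019}, where fresh packets are always available. Scheduling under one violation constraint per source was considered in \cite{Li2021}, and peak-age violation probabilities of periodic sources were bounded in \cite{Lin2023,Lin2025}. With reliable channels, fresh packets, and hard deadlines, the problem becomes pinwheel scheduling \cite{Holte1989}. This problem is NP-hard, but it has an approximation scheme if the deadlines may be stretched \cite{Kleinberg2026}. Hence, for general costs one should ask how far the \emph{age} must be stretched, in the spirit of resource augmentation \cite{KP2000}. To our knowledge, it was not known whether a stretch independent of the number of users suffices when arrivals and channels are random.

In this paper, we answer this question for the system of \cite{Tang2021}. We first bound the entire AoI distribution of each user equipment (UE) in terms of its transmission rate. We then construct a policy that matches these bounds, for all UEs and all probability levels at once, up to an absolute constant dilation. Up to an additive term that does not depend on the number of UEs, the dilation can be brought arbitrarily close to $2$, which is the exact gap between the shared channel and Whittle's relaxation \cite{whittle_1988}. This factor comes from a trade-off. Update periods can be stretched by $\alpha$ and retransmission tails by $\beta$ whenever $1/\alpha+1/\beta<1$, and this is impossible in general when $1/\alpha+1/\beta>1$. We also show that the Whittle index policy has no guarantee with a constant dilation.

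\section{System Model and Problem Formulation}\label{sec:system}

A base station (BS) serves the UEs $U_1,\ldots,U_N$ in slots $t=0,1,\ldots$. At the start of each slot, a packet for $U_n$ arrives with probability $\lbd_n\in(0,1]$ and overwrites the buffer of $U_n$. A transmission to $U_n$ fails with probability $\e_n\in[0,1)$ and succeeds with probability $p_n=1-\e_n$. All arrivals and channel states are independent. The BS observes the arrivals and the outcomes of its past transmissions, and it may randomize.

Let $u_n(t)\in\{0,1\}$ indicate that $U_n$ is scheduled in slot $t$. A policy is \emph{feasible} if $\sum_n u_n(t)\leq1$ for all $t$. Let $W_n(t)$ be the last slot up to $t$ with an arrival for $U_n$, or $-1$ if there is none. The AoI starts from $h_n(0)=1$ and evolves as
\begin{align}
h_n(t+1)=\begin{cases}
t+1-W_n(t),&\textrm{on a success to $U_n$},\\
h_n(t)+1,&\textrm{otherwise}.
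\end{cases}
\end{align}
The BS may resend a delivered packet, which does not affect the AoI. In \cite{Tang2021}, a packet becomes available one slot after its generation. This only shifts the argument of the cost function.

Each UE has a non-decreasing cost function $v_n:\{1,2,\ldots\}\to[0,\infty)$, with no restriction on its growth. For real $y$, we set $v_n(y)=v_n(\max\{1,\lceil y\rceil\})$. We define
\begin{align}
I_n=\ln\frac1{\e_n},\quad L_n=\ln\frac1{1-\lbd_n},\quad \mu_n=\frac1{p_n}+\frac1{\lbd_n},
\end{align}
with the conventions $s/\infty=0$ and $0^0=1$. Note that $I_n\geq p_n$ and $L_n\geq\lbd_n$. The mean AoI of $U_n$ on a private channel is $\mu_n-1\geq\mu_n/2$.

For $C\geq1$ and $K\geq0$, the \emph{dilated cost} of a policy $\pi$ is
\begin{align}
\Xi_{C,K}(\pi)=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{n=1}^N\E\, v_n\Big(\frac{h_n(t)-K\mu_n}{C}\Big).
\end{align}
Thus, $\Xi_{1,0}$ is the usual average cost of AoI. We denote its infimum over feasible policies by $\Xi^\ast$. A \emph{relaxed} policy may schedule several UEs in one slot, subject to
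\begin{align}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_{n=1}^N\E\,u_n(t)\leq1.
\end{align}
This is the relaxation from which the Whittle index is derived. We denote its optimal average cost by $\Xi_R$, so that $\Xi_R\leq\Xi^\ast$.

When $\lbd_n=1$, $\e_n=0$, and $v_n(h)=\one\{h>d_n\}$, we have $\Xi^\ast=0$ exactly when the pinwheel instance $(d_1,\ldots,d_N)$ is schedulable. Deciding this is NP-hard \cite{Kleinberg2026}, and hence so is approximating $\Xi^\ast$ within any factor. Our problem is instead to find a simple feasible policy with $\Xi_{C,K}(\pi)\leq\Xi_R$, where $C$ and $K$ do not depend on the system.

\section{Scheduling Policies}\label{sec:policy}

In this section, we derive a lower bound on the AoI distributions and design policies that match it up to dilation. Let $\mathcal R=\{r\in[0,1]^N:\sum_n r_n\leq1\}$. For an integer $x\geq1$, we define
\begin{align}\label{eq:F}
F_n(x;r_n)=\max\Big\{&\max_{y\in\{0,\ldots,x\}}(1-p_nr_ny)\,\e_n^{x-y},\notag\\
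&(1-\lbd_n)^x,\ 1-p_n\lbd_nx^2\Big\}.
\end{align}
We also define
\begin{align}\label{eq:program}
\Gamma(r)=\frac1N\sum_{n}\Big[v_n(1)+\sum_{x\geq1}\dot v_n(x)F_n(x;r_n)\Big],
\end{align}
where $\dot v_n(x)=v_n(x+1)-v_n(x)$. The function $\Gamma$ is separable, convex, and lower semicontinuous. We denote a minimizer on $\mathcal R$ by $r^\ast$.

\begin{Theorem}\label{Theorem:lower}
For every relaxed policy, there is an $r\in\mathcal R$ such that, for all $n$ and $x$,
\begin{align}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr(h_n(t)>x)\geq F_n(x;r_n).
\end{align}
Moreover, $\Gamma(r^\ast)\leq\Xi_R$.
\begin{IEEEproof}
Take a sequence of horizons along which the average of $\E\,u_n(t)$ converges to some $r_n$ for every $n$. For $t\geq x$, the event $h_n(t)\leq x$ requires both an arrival and a good channel state in the previous $x$ slots. This gives the last two terms in \eqref{eq:F}. The event $h_n(t)\leq y$ requires a success in the previous $y$ slots, so its average probability is at most $p_nr_ny$ in the limit. Since the channel is bad in $x-y$ given slots with probability $\e_n^{x-y}$, we have $\Pr(h_n(t+x-y)>x)\geq\e_n^{x-y}\Pr(h_n(t)>y)$. This gives the first term. All these bounds hold for the lower limit along the chosen horizons, so Fatou's lemma shows that the cost is at least $\Gamma(r)$.
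\end{IEEEproof}
\end{Theorem}

We call $T_n=1/(p_nr_n)$ the update period of $U_n$. Theorem~\ref{Theorem:lower} exhibits three time scales at the probability level $e^{-s}$. These are the period $T_n$, a run of $s/I_n$ errors, and a run of $s/L_n$ slots without arrivals. The next theorem shows that all UEs can attain these scales together.

\begin{Theorem}\label{Theorem:tradeoff}
Let $\alpha,\beta,\gamma>1$ with $1/\alpha+1/\beta<1$. There is a constant $K=K(\alpha,\beta,\gamma)$ with the following property. For every system and every $r\in\mathcal R$, some feasible policy satisfies
\begin{align}\label{eq:tradeoff}
\Pr\Big(h_n(t)>\max\Big\{\alpha T_n+\frac{\beta s}{I_n},\frac{\gamma s}{L_n}\Big\}+K\mu_n\Big)\leq e^{-s}
\end{align}
for all $t\geq0$, all $s\geq0$, and all $n$ with $r_n>0$.
\begin{IEEEproof}
See Appendix~\ref{Appendix:A}.
\end{IEEEproof}
\end{Theorem}

This leads to our main result.

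\begin{Theorem}\label{Theorem:main}
There are an absolute constant $C$ and, for each $\eta>0$, a constant $K=K(\eta)$ with the following property. For every system and every $r\in\mathcal R$, there are feasible policies $\pi_1$ and $\pi_2$ such that, for all $n$, all $t\geq0$, and all integers $x\geq1$,
\begin{align}
\Pr\nolimits_{\pi_1}\big(h_n(t)>(2+\eta)x+K\mu_n\big)&\leq F_n(x;r_n),\label{eq:two}\\
\Pr\nolimits_{\pi_2}\big(h_n(t)>Cx\big)&\leq F_n(x;r_n).\label{eq:const}
\end{align}
For arbitrary non-decreasing costs, the choice $r=r^\ast$ gives
\begin{align}\label{eq:cost}
\max\big\{\Xi_{2+\eta,K}(\pi_1),\ \Xi_{C,0}(\pi_2)\big\}\leq\Xi_R\leq\Xi^\ast.
\end{align}
\begin{IEEEproof}
See Appendix~\ref{Appendix:B}.
\end{IEEEproof}
\end{Theorem}

We remark that Theorems~\ref{Theorem:lower} and \ref{Theorem:main} determine the achievable marginal AoI distributions up to the factor $C$. If any policy meets a collection of long-run violation constraints, then $\pi_2$ with suitable rates meets all of them once the deadlines are multiplied by $C$. The violation probabilities may be arbitrarily small. For $v_n(h)=w_nh^k$, \eqref{eq:cost} gives the ordinary approximation ratio $C^k$. The costs enter the policies only through the convex program \eqref{eq:program}.

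We now describe the policy of Theorem~\ref{Theorem:tradeoff}, of which $\pi_1$ is a special case. It has three parameters, namely a load $\rho\in(1/\alpha,1-1/\beta)$, a large integer $m\geq2$, and a constant $\Lambda$ that is large in terms of $m$. We set $\delta=1/m$, $D=m^2$, and $J=m^4$. UEs with $r_n=0$ are never scheduled.

\emph{1) Classes.} Let $\sigma_j=m(1+\delta)^{J-j}$ for $j\geq0$. The class of $U_n$ is the smallest $j$ with $\sigma_j\leq I_n$. Let $R_j$ be the sum of $r_n$ over class $j$.

\emph{2) Bands.} Band $0$ consists of the classes $0,\ldots,j_0$, and each further band consists of the next $J$ classes. The last $D$ classes of each band are its \emph{guard classes}. The $m^2$ choices $j_0\in\{D,2D,\ldots,J\}$ give disjoint sets of guard classes. We fix a choice for which their $R_j$ sum to at most $\delta^2$.

\emph{3) Regular jobs.} Let $P_n$ be the largest number $2^{i/m}\leq T_n/\rho$ with $i\in\mathbb Z$. UEs with the same class and the same $i\bmod m$ form a group, in which periods differ by powers of two. For a group, let $\nu=\sum1/P_n$, and let $Q\in[m/\nu,2m/\nu)$ differ from its periods by powers of two. A UE with $P_n\leq Q$ receives the progression $P_n\mathbb Z$. The other UEs, in order of increasing period, receive disjoint subprogressions of spacing $P_n$ in copies of $Q\mathbb Z$. A new copy is opened only when the previous one is full, which is possible since each period divides the later ones. Each group is then shifted by an independent amount that is uniform over its longest period. For each point $y>-1$ of its progression, $U_n$ releases a job in slot $\lceil y\rceil$.

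\emph{4) Extra jobs.} Let $B_n=\lceil\delta P_n+\Lambda\mu_n\rceil$. When a packet for $U_n$ arrives after at least $B_n$ slots without an arrival, $U_n$ immediately releases an extra job.

\emph{5) Service.} The BS selects the lowest-numbered band with a pending job. In band $0$, it serves a job with the largest $\kappa_n=\min\{I_n,m(1+L_n)\}$. In any other band, it serves a job with the largest \emph{urgency}. In slot $\tau$, the urgency of a class-$j$ job released in slot $z$ is $\sigma_j(\tau-z)$. Serving a job means sending the newest packet of its UE, and the job is completed when this transmission succeeds.

Step 2 is the shifting technique of \cite{Hochbaum1985}, and Step 3 refines the power-of-two packing of \cite{Holte1989}. The urgency rule is the delay-dependent priority of \cite{Kleinrock1964}, whose large deviations optimality for a fixed set of classes was proved in \cite{Stolyar2001}. Our analysis must instead hold at every probability level, uniformly in the number of UEs and classes.

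\section{Converse Results and Discussion}\label{sec:converse}

In this section, we first show that the factors in \eqref{eq:tradeoff} and \eqref{eq:two} are sharp. We then compare our policies with the Whittle index policy and discuss the additive term.

\begin{Theorem}\label{Theorem:converse}
(a) If $\alpha,\beta,\gamma>1$ and $1/\alpha+1/\beta>1$, then the conclusion of Theorem~\ref{Theorem:tradeoff} fails for every $K$.

(b) For any $1\leq C<2$, $K\geq0$, and $A>0$, there is a system with costs of the form $v_n(h)=\one\{h>d_n\}$ in which every feasible policy has $\Xi_{C,K}(\pi)>A\,\Xi_R$.
\begin{IEEEproof}
See Appendix~\ref{Appendix:C}.
\end{IEEEproof}
\end{Theorem}

The reason is that reliable UEs with hard deadlines occupy a fraction $1/\alpha$ of the slots at all times, while a UE in a long run of errors needs a fraction $1/\beta$.

\begin{Theorem}\label{Theorem:whittle}
For any $N\geq4$ and $A>0$, there is a system with $N$ UEs in which the Whittle index policy $\pi_W$, started from $h_n(0)=1$ and with any tie-breaking rule, has $\Xi_{C,K}(\pi_W)>A\,\Xi^\ast$ whenever $C+K\leq N/4$.
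\begin{IEEEproof}
Let $\lbd_n=1$ and $\e_n=0$. The index of \cite{tripathi2019,Tang2021} is then $h\,v_n(h+1)-\sum_{k=1}^hv_n(k)$. Let $M=N-1$ and $v_n(h)=\one\{h>2M\}$ for $n\leq M$. These UEs have index $0$ for $h<2M$ and index $2M$ otherwise. Let $v_N(1)=0$, $v_N(2)=\xi\in(0,1)$, and $v_N(h)=1$ for $h\geq3$. The index of $U_N$ always lies in $(0,2)$.

The first $M$ UEs reach age $2M$ together and are served in $M$ consecutive slots. This repeats every $2M$ slots, so $h_N$ takes each of the values $1,\ldots,N$ in every cycle. Its dilated cost is $1$ when $h_N>2C+2K$, which gives $N\Xi_{C,K}(\pi_W)\geq1/4$. Serving $U_N$ in even slots and the other UEs cyclically in odd slots gives $N\Xi^\ast\leq\xi/2$. It remains to take $\xi<1/(2A)$.
\end{IEEEproof}
\end{Theorem}

The constants $C$ and $K(\eta)$ produced by our proofs are large, and we have not optimized them. However, the additive term disappears in a continuous-time counterpart of the system, in which fresh packets are always available. There, ages grow at unit speed, and the age of the scheduled UE $U_n$ is reset to zero at rate $p_n>0$. A linear index policy is then exactly solvable.

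\begin{Theorem}\label{Theorem:exact}
In the continuous-time system, consider the policy that schedules the UE with the largest index $p_nh_n-b_n$ and idles when all indices are negative. It has a stationary density proportional to
\begin{align}\label{eq:density}
f(h)=\exp\big(-\max\nolimits_n(p_nh_n-b_n)^+\big).
\end{align}
For every $r\in\mathcal R$ with positive entries, there are $b_n>0$ such that this density satisfies, for all $n$ and all real $x\geq0$,
\begin{align}\label{eq:exact}
\Pr(h_n>2x)\leq\max_{0\leq y\leq x}(1-p_nr_ny)\,e^{-p_n(x-y)}.
\end{align}
\begin{IEEEproof}
See Appendix~\ref{Appendix:D}.
\end{IEEEproof}
\end{Theorem}

The right-hand side of \eqref{eq:exact} is the continuous-time form of \eqref{eq:F}.

\section{Conclusion}\label{sec:con}

This paper studied AoI scheduling with Bernoulli arrivals, one-packet buffers, and memoryless erasure channels. We showed that one rate per UE determines the achievable marginal AoI distributions up to an absolute constant dilation, which gives a guarantee for every non-decreasing cost. Up to a multiple of the private-channel age, the worst-case dilation between Whittle's relaxation and the shared channel is exactly $2$. Two questions remain open. One is the boundary case $1/\alpha+1/\beta=1$. The other is whether an efficient policy can achieve a dilation below $2$ against $\Xi^\ast$, which Theorem~\ref{Theorem:converse} does not exclude.

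\appendices

\section{Proof for Theorem \ref{Theorem:tradeoff}}\label{Appendix:A}

Throughout, $K$ denotes constants that depend only on $\rho$ and $m$ and may change from line to line. The constants in $O(\delta)$ are absolute. We set $\kappa_n=I_n$ outside band $0$. Let $\mathcal G$ be the $\sigma$-field generated by all shifts and arrivals, which determines all job releases. Let $\mathcal A_n$ be the $\sigma$-field generated by all shifts and the arrivals of $U_n$.

\subsection{Three Basic Estimates}

We first count regular jobs. Let $\bar p_j=1-e^{-\sigma_j}$. Every UE of class $j$ has $\bar p_j\leq p_n\leq(1+\delta)\bar p_j$. This follows from concavity for $j\geq1$, and from $\sigma_0\geq m$ for $j=0$. The points of a group are covered, with multiplicity, by at most $\nu Q+1$ progressions of spacing $Q$. Hence, an interval of length $\ell$ contains at most
\begin{align*}
(\nu Q+1)(\ell/Q+1)\leq(1+\delta)\nu\ell+2m+1
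\end{align*}
of them. A class has at most $m$ groups, and $1/P_n\leq(1+\delta)\rho p_nr_n$. Rounding to slots lengthens the interval by at most one. Therefore, on every sample path, the number of regular class-$j$ jobs released in any interval of length $\ell$ is at most
\begin{align}\label{eq:regular}
\rho'\bar p_jR_j\ell+K,\qquad\textrm{where }\rho'=(1+\delta)^3\rho.
\end{align}

We next count extra jobs. Since $\lbd_ne^{-\delta\lbd_nP_n}\leq m/P_n$ and $L_n\mu_n\geq1+L_n$, the probability that $U_n$ releases an extra job in a given slot is at most
\begin{align}\label{eq:phi}
\phi_n:=\lbd_n(1-\lbd_n)^{B_n}\leq2mp_nr_ne^{-\Lambda(1+L_n)}.
\end{align}
Two such events at distance at most $B_n$ are mutually exclusive. Events at larger mutual distances depend on disjoint slots and are independent. Let $X_n$ count the extra jobs of $U_n$ in $\ell$ given consecutive slots. Writing $e^{aX_n}$ as a product over slots and expanding it, we obtain for $a\geq0$
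\begin{align}\label{eq:extra}
X_n\leq\frac{p_n\ell}{\Lambda}+1,\qquad\E\,e^{aX_n}\leq\exp\big((e^a-1)\phi_n\ell\big).
\end{align}
When we condition on $\mathcal A_n$, we use the first bound for $U_n$ and the second bound for the other UEs, whose arrivals are independent of each other and of $\mathcal A_n$.

Finally, we consider the channel. For $0<\theta<\sigma$, define
\begin{align}
\omega(\theta,\sigma)=\ln\frac{1-e^{-\sigma}}{e^{-\theta}-e^{-\sigma}}>0.
\end{align}
If the scheduled UE has $I_n\geq\sigma$, then given $\mathcal G$ and the past,
\begin{align}\label{eq:mart}
\E\exp\big(\theta-\omega(\theta,\sigma)\one\{\textrm{success}\}\big)\leq1.
\end{align}
The derivative $\partial\omega/\partial\theta=1/(1-e^{-(\sigma-\theta)})$ increases with $\theta$, and $\omega(0,\sigma)=0$. By concavity, $1-e^{-(\sigma-\theta)}\geq(1-\theta/\sigma)(1-e^{-\sigma})$. Thus,
\begin{align}\label{eq:omega}
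\omega(\theta,\sigma_j)\leq\frac{\theta}{\bar p_j(1-\theta/\sigma_j)}.
\end{align}

\subsection{The Response Time of a Job}

If a job is released in slot $z$ and completed in slot $z+S-1$, we call $S$ its response time. The key step is the following lemma.

\begin{Lemma}\label{Lemma:response}
Let $m$ be large, and let $\Lambda$ be large in terms of $m$. There is a $c=1-\rho-O(\delta)>0$ such that any job of $U_n$ selected in an $\mathcal A_n$-measurable way satisfies, for all $s\geq0$,
\begin{align}
\Pr\Big(S>\frac K{p_n}+\frac s{c\kappa_n}\,\Big|\,\mathcal A_n\Big)\leq e^{-s}.
\end{align}
\end{Lemma}

\begin{IEEEproof}
Fix an integer $w\geq0$ and let $t=z+w$, which is a constant given $\mathcal A_n$. If $S>w$, the job is pending at the start of slot $t$.

\emph{Band $0$.} Fix a finite $\kappa\in[m,\kappa_n]$, and consider only the jobs of the UEs $U_k$ in band $0$ with $\kappa_k\geq\kappa_n$. If $S>w$, we go back to the start of their busy period. This gives an $\ell\geq w$ such that each of the $\ell$ slots before $t$ serves such a job released within these slots. By \eqref{eq:regular}, these slots contain at most $\rho'\ell+K+X$ successes, where $X$ counts the extra jobs that these UEs release in them.

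We multiply the factors in \eqref{eq:mart} with $(\theta,\sigma)=(\kappa-1,\kappa)$ over these slots. Since $\omega(\kappa-1,\kappa)\leq\kappa$, Markov's inequality bounds the probability of this event, given $\mathcal G$, by
\begin{align*}
\exp\big(-(\kappa-1)\ell+\kappa(\rho'\ell+K+X)\big).
\end{align*}
Each of these UEs has $\kappa\leq m(1+L_k)$, and $\phi_k=0$ if $L_k=\infty$. For $\Lambda\geq m+\ln(2m)$, \eqref{eq:phi} therefore gives $\sum_ke^\kappa\phi_k\leq1\leq\delta\kappa$. By \eqref{eq:extra}, $\E[e^{\kappa X}|\mathcal A_n]\leq e^{\kappa(2\delta\ell+1)}$. Summing over $\ell\geq w$, we obtain
\begin{align*}
\Pr(S>w\,|\,\mathcal A_n)\leq\exp\big(-\kappa((1-\rho'-3\delta)w-K)\big).
\end{align*}
Letting $\kappa\uparrow\kappa_n$ proves the lemma for band $0$.

\emph{Other bands.} Let $j^\ast$ be the first class of the band of $U_n$, and let $\sigma^\ast=\sigma_{j^\ast}$. We call this band the \emph{current} band, and we call the bands with smaller numbers \emph{earlier}. Let $Y(\tau)$ be the largest urgency in the current band at the start of slot $\tau$, or $0$ if it has no pending job. Then $Y(\tau+1)\leq Y(\tau)+\sigma^\ast$. We bound an exponential moment of $Y(t)$ in four steps.

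\emph{Step 1: Cutting the busy period along supporting lines.} Let $t_0\leq t$ be the last slot at whose start no job of the current or earlier bands is left over from previous slots. Then $Y(t_0)=0$, and each of the slots $t_0,\ldots,t-1$ serves one of these bands. Call a slot \emph{clear} if no job of an earlier band is left over at its start. The slot $t_0$ is clear, and so is every slot that serves the current band.

Let $H=J+D$ and $\theta_i=\sigma^\ast(1+\delta)^{i-H-1}$. For $i=1,\ldots,H$, let $t_i$ minimize $Y(\tau)-\theta_{i+1}\tau$ over the clear slots $\tau\in[t_{i-1},t]$. Let $t_{H+1}=t$ and $\ell_i=t_{i+1}-t_i$. We have $Y(t_{i+1})-Y(t_i)\leq\theta_{i+2}\ell_i$. This follows from minimality for $i<H$, and from $\theta_{H+2}\geq\sigma^\ast$ for $i=H$. Hence,
\begin{align}\label{eq:rise}
Y(t)\leq(1+\delta)^2\sum_{i=0}^H\theta_i\ell_i.
\end{align}

\emph{Step 2: Regular jobs in one segment.} Segment $i$ consists of the slots $t_i<\tau<t_{i+1}$. Suppose that $i\geq1$ and that such a slot $\tau$ serves a job of the current band, with class $j$ and release slot $z'$. Since $\tau$ is clear,
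\begin{align*}
\sigma_j(\tau-z')=Y(\tau)\geq Y(t_i)+\theta_{i+1}(\tau-t_i).
\end{align*}
The job was either pending at $t_i$ or released later, so $\sigma_j(t_i-z')\leq Y(t_i)$. These two inequalities imply $\sigma_j\geq\theta_{i+1}$ and
\begin{align}\label{eq:window}
0\leq z'-\big(t_i-Y(t_i)/\sigma_j\big)\leq(1-\theta_i/\sigma_j)\,\ell_i.
\end{align}
A job of an earlier band that is served in segment $i$ was released in $[t_i,t_{i+1})$, because $t_i$ is clear. The same holds for jobs of the current band when $i=0$.

Since $(1+\delta)^D\geq m$, we have $\theta_0\leq\delta\sigma_j$ for all classes of the current band. For the same reason, $\theta_i\leq\delta\sigma_j$ for all $i\leq H$ and all non-guard classes of earlier bands. Every class of an earlier band has $\sigma_j\geq\sigma^\ast=\theta_{H+1}$. Thus, every job served in segment $i$ has $\sigma_j\geq(1+\delta)\theta_i$. We give such a job the \emph{weight} $\omega(\theta_i,\sigma_j)$. By \eqref{eq:omega}, this weight is at most $2m\theta_i/\bar p_j\leq\bar\omega_j:=2m\sigma^\ast/\bar p_j$. Using $1/\bar p_j\leq1+1/\sigma_j$, we obtain
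\begin{align*}
\sum_{j<j^\ast+J}\frac{\bar\omega_j}{2m}\leq\frac{(j^\ast+J)\sigma_0}{(1+\delta)^{j^\ast}}+\sum_{j<j^\ast+J}(1+\delta)^{j-j^\ast}.
\end{align*}
Hence, $\sum_{j<j^\ast+J}\bar\omega_j\leq K_0$, where $K_0$ depends only on $m$.

By \eqref{eq:regular} and \eqref{eq:omega}, the regular class-$j$ jobs completed in segment $i$ have total weight at most $\chi\rho'R_j\theta_i\ell_i+K\bar\omega_j$, with $\chi$ as follows.
\begin{itemize}
\item For the current band and $i\geq1$, we can take $\chi=1$. This is because the factor $1-\theta_i/\sigma_j$ in \eqref{eq:window} cancels the one in \eqref{eq:omega}.
\item For the current band and $i=0$, and for the non-guard classes of earlier bands, we can take $\chi=1/(1-\delta)$.
\item For the guard classes of earlier bands, we can take $\chi=2m$. Their $R_j$ sum to at most $\delta^2$.
\end{itemize}
Therefore, the total weight of the regular jobs completed in segment $i$ is at most
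\begin{align}\label{eq:weight}
(\rho+O(\delta))\,\theta_i\ell_i+K.
\end{align}

\emph{Step 3: Extra jobs.} Let $Z(\ell)$ be the sum of $\bar\omega_j$ over the extra jobs of the current and earlier bands released in the $\ell$ slots before $t$, where $j$ is the class of the job. A UE $U_k$ of class $j$ has $\bar\omega_jp_k\leq4m\sigma^\ast$, and $e^{\bar\omega_j}-1\leq e^{K_0}\bar\omega_j$. By \eqref{eq:phi} and \eqref{eq:extra},
\begin{align}\label{eq:Z}
\ln\E\big[e^{Z(\ell)}\,|\,\mathcal A_n\big]&\leq K_0+\sigma^\ast\ell\Big(\frac{4m}\Lambda+8m^2e^{K_0-\Lambda}\Big)\notag\\
&\leq K_0+\delta\theta_0\ell.
\end{align}
The last step holds when $\Lambda$ is large in terms of $m$, since $\sigma^\ast/\theta_0$ depends only on $m$.

\emph{Step 4: Summing over the cuts.} Let $\Delta=\lceil1/\sigma^\ast\rceil$, so that $(1+\delta)^{-H-1}\leq\theta_i\Delta\leq1+\sigma_0$ for $0\leq i\leq H$. Let $g_i=\lfloor(t-t_i)/\Delta\rfloor$. For $d\in\mathbb Z_{\geq0}^{H+1}$, let $\mathcal E_d$ be the event that $g_i-g_{i+1}=d_i$ for $i=0,\ldots,H$, and let $y(d)=\sum_i\theta_id_i\Delta$.

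On $\mathcal E_d$, the numbers $g_i$ are determined by $d$, because $g_{H+1}=0$. Moreover, $\ell_i\leq(d_i+1)\Delta$ and $t-t_0\leq(g_0+1)\Delta$. Segment $i$ contains the fixed set of slots
\begin{align*}
\mathcal S_i=\{\tau:\ t-g_i\Delta<\tau\leq t-(g_{i+1}+1)\Delta\},
\end{align*}
which has $(d_i-1)^+\Delta$ elements. These sets are disjoint. Let $M_d$ be the product of the factors in \eqref{eq:mart}, with $(\theta,\sigma)=(\theta_i,\sigma_j)$, over all $i$ and all slots of $\mathcal S_i$ that serve a class $j$ with $\sigma_j>\theta_i$. Then $\E[M_d|\mathcal G]\leq1$. On $\mathcal E_d$, every slot of $\mathcal S_i$ contributes a factor, and \eqref{eq:weight} gives
\begin{align*}
\ln M_d\geq(1-\rho-O(\delta))\,y(d)-K-Z((g_0+1)\Delta).
\end{align*}
For fixed $d$, the right-hand side is $\mathcal G$-measurable. We apply Markov's inequality given $\mathcal G$, and then use \eqref{eq:Z} and $\theta_0g_0\Delta\leq y(d)$. This yields
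\begin{align*}
\Pr(\mathcal E_d\,|\,\mathcal A_n)\leq Ke^{-(1-\rho-O(\delta))y(d)}.
\end{align*}
By \eqref{eq:rise}, $Y(t)\leq(1+\delta)^2y(d)+K$ on $\mathcal E_d$. Hence, for some $c'=1-\rho-O(\delta)$,
\begin{align*}
\E\big[e^{c'Y(t)}\,|\,\mathcal A_n\big]\leq K\sum_de^{-\delta y(d)}=K\prod_{i=0}^H\frac1{1-e^{-\delta\theta_i\Delta}},
\end{align*}
which is bounded in terms of $\rho$ and $m$. If $S>w$, then $Y(t)\geq I_nw/(1+\delta)$. Thus, $\Pr(S>w|\mathcal A_n)\leq Ke^{-c'I_nw/(1+\delta)}$. Since $1/I_n\leq1/p_n$, the lemma follows.
\end{IEEEproof}

\subsection{From Response Times to the AoI}

We omit the index $n$, except in $\mathcal A_n$. Let $x\geq1$ be an integer. Since $h(t)\leq t+1$, we may assume $x\leq t$. Let $t-x+G$ be the first arrival slot at or after $t-x$, so that $\Pr(G\geq k)=(1-\lbd)^k$. Consider the first job released at or after this arrival, say in slot $z$. If $G\geq B$, an extra job is released at once. Otherwise, a regular job is released less than $P$ slots later. Hence,
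\begin{align*}
z-(t-x)\leq\max\{P',G\},\qquad P'=(1+\delta)P+\Lambda\mu.
\end{align*}
If $z+S\leq t$, then $h(t)\leq x$. Since $G$ and $z$ are $\mathcal A_n$-measurable, Lemma~\ref{Lemma:response} shows that $\Pr(h(t)>x)\leq\Pr(\Theta+K/p>x)$, where
\begin{align*}
\Theta=\max\{P',E_1/L\}+E_2/(c\kappa)
\end{align*}
and $E_1,E_2$ are independent standard exponential variables.

With probability at least $1-e^{-s}$, we have $E_1+E_2\leq s':=(1+\delta)s+K$. In this case, using $1/\kappa\leq1/I+\delta/L$, we obtain
\begin{align*}
\Theta&\leq\max\Big\{P'+\frac{s'}{c\kappa},\frac{s'}L\Big\}\\
&\leq\Big(1+\frac\delta c\Big)\max\Big\{P'+\frac{s'}{cI},\frac{s'}L\Big\}.
\end{align*}
We substitute $P\leq T/\rho$. As $m\to\infty$, the coefficients of $T$, $s/I$, and $s/L$ tend to $1/\rho<\alpha$, $1/(1-\rho)<\beta$, and $1<\gamma$, respectively. All other terms, including the rounding of $x$ to an integer, are at most $K\mu$. Fixing a sufficiently large $m$ proves \eqref{eq:tradeoff}.

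\section{Proof for Theorem \ref{Theorem:main}}\label{Appendix:B}

If $r_n=0$, then $F_n=1$, so \eqref{eq:two} and \eqref{eq:const} are trivial. We fix a UE with $r_n>0$, omit its index, and write $F(x)$ for \eqref{eq:F}.

\subsection{The Policy $\pi_1$}

Let $\pi_1$ be the policy of Theorem~\ref{Theorem:tradeoff} with $\alpha=\beta=\gamma=2+\eta/2$ and $\rho=1/2$. We take $m$ so large that also $2/(1-\delta)\leq\alpha$ and $\alpha/(1-\delta)\leq2+\eta$.

First, let $x>(1-\delta)T$. The choice $y=\lfloor(1-\delta)T\rfloor$ in \eqref{eq:F} gives $F(x)\geq\delta\e^{x-y}$. For any finite $s\in[0,-\ln F(x)]$, we therefore have $s/L\leq x$ and
\begin{align*}
T+\frac sI\leq T+x-y+\frac{\ln m}p\leq\frac x{1-\delta}+K\mu.
\end{align*}
Applying \eqref{eq:tradeoff} and letting $s\uparrow-\ln F(x)$ gives \eqref{eq:two}.

Next, let $x\leq(1-\delta)T$. By Lemma~\ref{Lemma:response}, there is a positive integer $w\leq K\mu$ with $\Pr(S>w|\mathcal A_n)\leq\delta/2$ and $(1-\lbd)^w\leq\delta/2$. Let $\ell=xP/((1-\delta)T)$, so that $\ell\leq\min\{P,\alpha x\}$. If $t<\ell+2w$, then $h(t)\leq\ell+2w+1$ surely. Otherwise, the random shift places a point of the UE's progression in $(t-w-\ell,t-w]$ with probability $\ell/P$. Let $z$ be the corresponding release slot. Given the shift, with probability at least $1-\delta$, this job has $S\leq w$ and there is an arrival in $(z-w,z]$. In that case, $h(t)\leq\ell+2w$. Hence,
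\begin{align*}
\Pr(h(t)>\alpha x+K\mu)\leq1-(1-\delta)\frac\ell P=1-prx\leq F(x).
\end{align*}
This completes the proof of \eqref{eq:two}.

\subsection{The Policy $\pi_2$}

To remove the additive term, we use an auxiliary policy that sends only recent packets. Let $A=\lceil r/(2\lbd)\rceil$. Each UE marks each of its arrivals independently with probability $r/(2\lbd A)$. Its marked arrivals then have rate $\nu=r/(2A)\geq\min\{r,\lbd\}/2$. The UE \emph{bids} in slot $\tau$ if it has a marked arrival in $(\tau-A,\tau]$, which has probability at most $r/2$. The BS schedules a UE exactly when it is the only bidder.

Let $\psi(x)=\min\{prx,\lbd x,p\lbd x^2\}$, so that $1-F(x)\leq\psi(x)$. We claim that the auxiliary policy satisfies
\begin{align}\label{eq:fresh}
\Pr(h(t)\leq2x)\geq\min\{\psi(x),1\}/32.
\end{align}
This is trivial for $t<2x$. Otherwise, let $k=\min\{A,x\}$. Let $X$ count the pairs $(g,\tau)$ with $g\in[t-2x,t-x)$ and $\tau\in[g,g+k)$ such that slot $g$ has a marked arrival, the channel is good in slot $\tau$, and no other UE bids in slot $\tau$. If $X\geq1$, then $h(t)\leq2x$.

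Let $M=xk\nu p$. In any slot, no other UE bids with probability at least $1/2$, so $\E X\geq M/2$. Two pairs may share both coordinates, only $g$, only $\tau$, or neither. Separating these cases gives $\E X^2\leq M(1+kp+k\nu+M)$. Since $k\nu\leq1$, the Cauchy--Schwarz inequality yields
\begin{align*}
\Pr(X\geq1)\geq\frac{1/4}{2/M+1/(\nu x)+1}\geq\frac{\min\{M,\nu x,1\}}{16}.
\end{align*}
Both $M=\min\{prx/2,\nu px^2\}$ and $\nu x$ are at least $\psi(x)/2$, which proves \eqref{eq:fresh}.

The policy $\pi_2$ runs $\pi_1$ with $\eta=1$ on the even slots and the auxiliary policy on the odd slots. Each part bases its decisions only on the arrivals and outcomes in its own slots, but the BS always sends the newest packet. Each part thus sees a copy of the original system. If $h'$ and $h''$ denote the ages in these copies, then
\begin{align*}
h(t)\leq2\min\{h'(\lceil t/2\rceil),\,h''(\lfloor t/2\rfloor)\}.
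\end{align*}
If $\psi(x)\leq1/32$, then \eqref{eq:fresh} and $\psi(32x)\geq32\psi(x)$ give $\Pr(h''>64x)\leq1-\psi(x)\leq F(x)$. If $\psi(x)>1/32$, then $\mu\leq64x$, and \eqref{eq:two} gives $\Pr(h'>(3+64K(1))x)\leq F(x)$. Hence, \eqref{eq:const} holds with $C=2\max\{64,3+64K(1)\}$.

Finally, $v_n(y)=v_n(1)+\sum_{x\geq1}\dot v_n(x)\one\{y>x\}$ for every real $y$. By \eqref{eq:two} and \eqref{eq:const}, both dilated costs are at most $\Gamma(r)$. Taking $r=r^\ast$ and applying Theorem~\ref{Theorem:lower} proves \eqref{eq:cost}.

\section{Proof for Theorem \ref{Theorem:converse}}\label{Appendix:C}

Let $\lbd_n=1$ for all $n$, $\e_n=0$ for $n<N$, and $\e_N=1/2$. For integers $N\leq d\leq y\leq t$, let $k=y-(N-1)\lfloor y/d\rfloor$. Every feasible policy satisfies
\begin{align}\label{eq:conflict}
\Pr(h_N(t)>y)+\sum_{\tau=t-y+1}^t\sum_{n<N}\Pr(h_n(\tau)>d)\geq2^{-k}.
\end{align}
Indeed, with probability at least $2^{-k}$, none of the first $k$ transmissions to $U_N$ in the slots $t-y,\ldots,t-1$ succeeds. Suppose that, in addition, none of the events in the double sum occurs. Then each other UE uses at least $\lfloor y/d\rfloor$ of these slots. At most $k$ slots remain for $U_N$, and hence $h_N(t)>y$.

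For part (a), let $r_n=1/N$ and suppose that \eqref{eq:tradeoff} holds. With $d=\lceil\alpha N+2K\rceil$, the double sum in \eqref{eq:conflict} vanishes, and $\Pr(h_N(t)>y)\leq2^{-(y-2\alpha N-3K)/\beta}$. Letting $y\to\infty$ gives $1/\beta\leq1-(N-1)/d$. If $1/\alpha+1/\beta>1$, this is false for large $N$.

For part (b), let $v_n(h)=\one\{h>N\}$ for $n<N$, and let $v_N(h)=\one\{h>x\}$. Consider the policy that schedules each of the first $N-1$ UEs every $N$ slots, and schedules $U_N$ whenever $h_N\geq2N$. The rate of $U_N$ is $2/(2N+1)\leq1/N$, so this is a relaxed policy. It shows that $N\Xi_R\leq2^{2N-x}$.

Now let $d=\lceil CN+2K\rceil$ and $y=\lceil Cx+3K\rceil$. Averaging \eqref{eq:conflict} over $t$ gives $N\Xi_{C,K}(\pi)\geq2^{-k}/y$ for every feasible $\pi$. As $x\to\infty$, the ratio $k/x$ tends to $C(1-(N-1)/d)$. This limit tends to $C-1<1$ as $N\to\infty$, so we can fix $N$ for which it is less than one. Then $2^{-k}/y>A\,2^{2N-x}$ for large $x$.

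\section{Proof for Theorem \ref{Theorem:exact}}\label{Appendix:D}

Let $u_n(h)$ indicate that $U_n$ is scheduled in state $h$. Outside a null set, \eqref{eq:density} satisfies $\partial f/\partial h_n=-p_nu_nf$. Summing over $n$, and integrating over $h_n$, respectively give
\begin{align*}
\sum_n\frac{\partial f}{\partial h_n}=-\sum_np_nu_nf,\qquad f\big|_{h_n=0}=\int_0^\infty p_nu_nf\,dh_n.
\end{align*}
These are the interior and boundary balance equations of the age process, whose jump rates are bounded. Hence, $f$ is stationary. This is a partial balance argument of the kind used for queueing networks \cite{Kelly1979}.

Let $b\geq0$ and $y_n=p_nh_n$. Since $f=\int_0^\infty e^{-s}\prod_n\one\{y_n\leq b_n+s\}\,ds$, its total mass in the variables $y_n$ is
\begin{align*}
Z(b)=\int_0^\infty e^{-s}\prod_n(b_n+s)\,ds.
\end{align*}
As $Z$ is a positive polynomial, $\ln Z(b)-\sum_nr_nb_n/2$ has a maximizer $b\geq0$. At this point, $\partial_nZ/Z\leq r_n/2$, with equality if $b_n>0$. Integration by parts gives $\sum_n\partial_nZ=Z-\prod_nb_n$, so $\prod_nb_n\geq Z/2$. Thus, all $b_n$ are positive and $\partial_nZ/Z=r_n/2$.

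Let $\varphi(s)=e^{-s}\prod_{k\neq n}(b_k+s)$. The density of $y_n$ at $y$ is $Z^{-1}\int_{(y-b_n)^+}^\infty\varphi(s)\,ds$, which equals $r_n/2$ on $[0,b_n]$. This proves \eqref{eq:exact} when $2p_nx\leq b_n$.

Since $\varphi$ is log-concave, the ratio $\varphi(s)/\int_s^\infty\varphi$ is non-decreasing. Since $Z\geq b_n\partial_nZ$, its value at $s=0$ is at least $\prod_kb_k/Z\geq1/2$. Beyond $b_n$, the density of $y_n$ therefore decays at an exponential rate of at least $1/2$. For $2p_nx>b_n$, we obtain
\begin{align*}
\Pr(h_n>2x)\leq(1-r_nb_n/2)\,e^{-(p_nx-b_n/2)},
\end{align*}
which is the term $y=b_n/(2p_n)$ in \eqref{eq:exact}.

\end{document}
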